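# Structured Estimation with Atomic Norms: A Short Proof of the Gaussian Width Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample complexity of estimation with an atomic norm is governed by the Gaussian width of a spherical cap. For norms invariant under sign-changes, Chen and Banerjee bounded this width using a single subgradient. Their proof, like the standard proofs for the $L_1$ norm, passes to a polar cone and estimates a truncated Gaussian integral. In this paper, we prove their theorem, with the same constants, without computing a polar cone or estimating an integral. A pointwise inequality for the hyperbolic sine bounds the supremum over the cap by the length of an explicit random vector, whose second moment is read off from the moment generating function. The proof applies unchanged to vectors with sub-Gaussian, arbitrarily dependent entries.

## 1 Introduction

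A structured parameter $\boldsymbol\theta^*\in\mathbb R^p$ can often be estimated from $n\ll p$ noisy linear measurements by minimizing a suitable norm $\|\cdot\|_{\mathcal A}$. The analysis of such estimators [4, 5] rests on the *tangent cone* and its *spherical cap*,

$$\mathcal T_{\mathcal A}(\boldsymbol\theta^*)=\operatorname{cone}\{\mathbf v : \|\boldsymbol\theta^*+\mathbf v\|_{\mathcal A}\le\|\boldsymbol\theta^*\|_{\mathcal A}\},\qquad \mathcal C_{\mathcal A}(\boldsymbol\theta^*)=\mathcal T_{\mathcal A}(\boldsymbol\theta^*)\cap\mathbb S^{p-1}.$$

For Gaussian designs, the required sample size is of the order of the square of the *Gaussian width*

$$w(\mathcal C_{\mathcal A}(\boldsymbol\theta^*))=\mathbb E\sup_{\mathbf v\in\mathcal C_{\mathcal A}(\boldsymbol\theta^*)}\langle\mathbf g,\mathbf v\rangle,\qquad \mathbf g\sim N(\mathbf 0,\mathbf I_p).$$

For the $L_1$ norm, Stojnic [11] and Chandrasekaran et al. [4] bounded this width by duality, which reduces the problem to estimating the truncated integral $\mathbb E(|g|-\tau)_+^2$. Shorter accounts appear in [7, 12], and weighted $L_1$ norms are treated in [3]. Chen and Banerjee [6] extended the bound to every atomic norm invariant under sign-changes. Their main result [6, Theorem 4] is proved by enclosing the tangent cone in that of a weighted $L_1$ semi-norm and invoking the calculation in [4, Appendix C].

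In this paper, we give a short, self-contained proof of that theorem. We keep the sign-flipping idea of [6], as well as the Lagrange multiplier argument of [4, 11] and the value of the multiplier used in [4]. The new ingredient is the inequality

$$(e^{\tau^2/2}-1)(|x|-\tau)\le|\sinh(\tau x/2)|,$$

which we have not found in earlier work. In the spirit of Chernoff's method, it replaces truncation by exponentials. After that, the only Gaussian facts needed are the mean, the variance and $\mathbb Ee^{\lambda g}=e^{\lambda^2/2}$, and the constant $3/2$ in the theorem comes out of an identity.

Section 2 fixes the notation, and Section 3 contains the complete proof. We compare it with earlier proofs in Section 4, apply it to non-Gaussian vectors in Section 5, and conclude in Section 6.

## 2 Background

Throughout, $\|\cdot\|_{\mathcal A}$ is a norm on $\mathbb R^p$ whose value is unchanged when the signs of any entries are flipped. We use no other property of the atomic set $\mathcal A$. For a set of coordinates $\mathcal S$, the vector $\mathbf v_{\mathcal S}$ agrees with $\mathbf v$ on $\mathcal S$ and is zero elsewhere.

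We take $\boldsymbol\theta^*\ne\mathbf 0$, since otherwise the cap is empty. Let $\mathbf u^*$ be any maximizer of $\langle\mathbf u,\boldsymbol\theta^*\rangle$ over the unit ball of the dual norm, i.e., any subgradient of the norm at $\boldsymbol\theta^*$. Equivalently,

$$\langle\mathbf u^*,\boldsymbol\theta^*\rangle=\|\boldsymbol\theta^*\|_{\mathcal A}\qquad\text{and}\qquad\langle\mathbf u^*,\mathbf z\rangle\le\|\mathbf z\|_{\mathcal A}\quad\text{for all }\mathbf z\in\mathbb R^p. \tag{1}$$

As in [6], we partition the coordinates into

$$\mathcal Q=\{i: u_i^*=0\},\qquad\mathcal S=\{i: u_i^*\ne0,\ \theta_i^*\ne0\},\qquad\mathcal R=\{i: u_i^*\ne0,\ \theta_i^*=0\},$$

with sizes $m$, $s$ and $r$ respectively. Thus $m+s+r=p$, and $s\ge1$ by (1). We set $\kappa_{\max}=\max_{i\in\mathcal S}|u_i^*|$ and, when $\mathcal R$ is nonempty, $\kappa_{\min}=\min_{i\in\mathcal R}|u_i^*|$.

## 3 General Analysis for Atomic Norms

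### 3.1 Gaussian width of the spherical cap

We begin with the scalar inequality.

**Lemma 1** *For all $\tau\ge0$ and $x\in\mathbb R$,*

$$(e^{\tau^2/2}-1)(|x|-\tau)\le|\sinh(\tau x/2)|.$$

*Proof:* Both sides are even in $x$, and the left side is nonpositive for $|x|\le\tau$, so assume $x>\tau$. With $a=\tau^2/2$ and $b=\tau(x-\tau)/2$,

$$\sinh(\tau x/2)=e^a\sinh b+e^{-b}\sinh a\ \ge\ e^a b\ \ge\ (e^a-1)(x-\tau).$$

The last step is $\tau/2\ge1-e^{-a}$, that is, $(1-e^{-a})^2\le a/2$. This special case of Pinsker's inequality holds because $(1-e^{-a})^2$ vanishes at $a=0$ and has derivative $2e^{-a}(1-e^{-a})\le\frac12$. ∎

**Theorem 2** ([6, Theorem 4]) *For any $\mathbf u^*$ satisfying (1),*

$$w(\mathcal C_{\mathcal A}(\boldsymbol\theta^*))\le\begin{cases}\sqrt p\,,&\text{if }\mathcal R\text{ is empty},\\[2mm]\sqrt{m+\dfrac32s+\dfrac{2\kappa_{\max}^2}{\kappa_{\min}^2}\,s\log\dfrac{p-m}{s}}\,,&\text{if }\mathcal R\text{ is nonempty}.\end{cases} \tag{2}$$

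*Proof:* The width is always at most $\mathbb E\|\mathbf g\|_2\le\sqrt p$, so assume that $\mathcal R$ is nonempty.

Let $\|\boldsymbol\theta^*+\mathbf v\|_{\mathcal A}\le\|\boldsymbol\theta^*\|_{\mathcal A}$. Form $\mathbf v'$ from $\mathbf v$ by changing its signs on $\mathcal R$ to match those of $\mathbf u^*$. Since $\boldsymbol\theta^*$ vanishes on $\mathcal R$, sign invariance and (1) give

$$\langle\mathbf u^*,\boldsymbol\theta^*+\mathbf v'\rangle\le\|\boldsymbol\theta^*+\mathbf v'\|_{\mathcal A}=\|\boldsymbol\theta^*+\mathbf v\|_{\mathcal A}\le\langle\mathbf u^*,\boldsymbol\theta^*\rangle.$$

Hence $\langle\mathbf u^*,\mathbf v'\rangle\le0$, and therefore

$$\langle\mathbf u^*_{\mathcal S},\mathbf v\rangle+\kappa_{\min}\|\mathbf v_{\mathcal R}\|_1\le0. \tag{3}$$

Nonnegative combinations preserve (3), so it holds on all of $\mathcal T_{\mathcal A}(\boldsymbol\theta^*)$.

Choose $\tau>0$ with $e^{\tau^2/2}-1=r/s$, and define $\mathbf h\in\mathbb R^p$ by

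$$h_i=g_i-\frac{\tau u_i^*}{\kappa_{\min}}\quad(i\notin\mathcal R),\qquad\qquad h_i=\frac sr\sinh\frac{\tau g_i}2\quad(i\in\mathcal R).$$

For $\mathbf v\in\mathcal C_{\mathcal A}(\boldsymbol\theta^*)$, subtract $\tau/\kappa_{\min}$ times the left side of (3) from $\langle\mathbf g,\mathbf v\rangle$. Then Lemma 1 and the Cauchy–Schwarz inequality give

$$\langle\mathbf g,\mathbf v\rangle\ \le\ \sum_{i\notin\mathcal R}h_iv_i+\sum_{i\in\mathcal R}(|g_i|-\tau)|v_i|\ \le\ \sum_{i=1}^p|h_i||v_i|\ \le\ \|\mathbf h\|_2. \tag{4}$$

Since $\mathbb E\sinh^2(\tau g_i/2)=\frac12(\mathbb E\cosh\tau g_i-1)=\frac12(e^{\tau^2/2}-1)=\frac r{2s}$, we have

$$\mathbb E\|\mathbf h\|_2^2=m+s+\frac{\tau^2\|\mathbf u^*_{\mathcal S}\|_2^2}{\kappa_{\min}^2}+r\cdot\frac{s^2}{r^2}\cdot\frac r{2s}=m+\frac32s+\frac{2\|\mathbf u^*_{\mathcal S}\|_2^2}{\kappa_{\min}^2}\log\frac{p-m}s. \tag{5}$$

By (4), the width is at most $\mathbb E\|\mathbf h\|_2\le(\mathbb E\|\mathbf h\|_2^2)^{1/2}$. As $\|\mathbf u^*_{\mathcal S}\|_2^2\le s\kappa_{\max}^2$, this proves (2). ∎

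**Remark:** Stopping at (5) keeps $\|\mathbf u^*_{\mathcal S}\|_2^2$ in place of $s\kappa_{\max}^2$, a refinement that is also implicit in [6]. We use it in the next two examples, where $\boldsymbol\theta^*$ has exactly $s<p$ nonzero entries.

**Example 1.1 ($L_1$ norm):** Take $u_i^*=\operatorname{sign}(\theta_i^*)$ on the support of $\boldsymbol\theta^*$ and $u_i^*=1$ elsewhere. Then $m=0$, $\kappa_{\min}=1$ and $\|\mathbf u^*_{\mathcal S}\|_2^2=s$, so

$$w(\mathcal C_{L_1}(\boldsymbol\theta^*))\le\sqrt{\tfrac32s+2s\log(p/s)}.$$

**Example 1.2 ($k$-support norm):** The atoms of this norm [2] are the $k$-sparse unit vectors, and its dual is the $L_2$ norm of the $k$ entries of largest magnitude. Suppose $s=k$, and let $\theta^*_{\min}$ be the smallest nonzero $|\theta_i^*|$. Take $u_i^*=\theta_i^*/\|\boldsymbol\theta^*\|_2$ on the support and $u_i^*=\theta^*_{\min}/\|\boldsymbol\theta^*\|_2$ elsewhere. This vector has dual norm $1$ and inner product $1$ with the atom $\boldsymbol\theta^*/\|\boldsymbol\theta^*\|_2$, so it satisfies (1). Hence

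$$w(\mathcal C^{sp}_k(\boldsymbol\theta^*))\le\sqrt{\frac32s+\frac{2\|\boldsymbol\theta^*\|_2^2}{\theta_{\min}^{*2}}\log\frac ps}.$$

### 3.2 Restricted norm compatibility

The estimation error also involves the *restricted norm compatibility* $\Psi_{\mathcal A}(\boldsymbol\theta^*)=\sup_{\mathbf v\in\mathcal C_{\mathcal A}(\boldsymbol\theta^*)}\|\mathbf v\|_{\mathcal A}$. Its bound in [6] follows from (3) by essentially the original argument, which we include for completeness. Let $\Phi$ be the supremum of $\|\mathbf v\|_{\mathcal A}$ over $\|\mathbf v\|_2\le1$, and let $\Phi_{\mathcal Q}$ be the same supremum over vectors supported on $\mathcal Q$.

**Theorem 3** ([6, Theorem 5]) *Let $\beta_1,\beta_2\ge0$ satisfy $\|\mathbf z\|_{\mathcal A}\le\max\{\beta_1\|\mathbf z\|_1,\beta_2\|\mathbf z\|_2\}$ for all $\mathbf z$. Then $\Psi_{\mathcal A}(\boldsymbol\theta^*)\le\Phi$, and if $\mathcal R$ is nonempty,*

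$$\Psi_{\mathcal A}(\boldsymbol\theta^*)\le\Phi_{\mathcal Q}+\max\Big\{\beta_2,\ \beta_1\Big(1+\frac{\kappa_{\max}}{\kappa_{\min}}\Big)\sqrt s\Big\}.$$

*Proof:* The first bound holds by definition. For $\mathbf v\in\mathcal C_{\mathcal A}(\boldsymbol\theta^*)$ we have $\|\mathbf v_{\mathcal S}\|_1\le\sqrt s$, and (3) gives $\kappa_{\min}\|\mathbf v_{\mathcal R}\|_1\le\kappa_{\max}\|\mathbf v_{\mathcal S}\|_1$. Thus $\|\mathbf v_{\mathcal S\cup\mathcal R}\|_1\le(1+\kappa_{\max}/\kappa_{\min})\sqrt s$, while $\|\mathbf v_{\mathcal S\cup\mathcal R}\|_2\le1$. Now apply the hypothesis to the last term of $\|\mathbf v\|_{\mathcal A}\le\Phi_{\mathcal Q}+\|\mathbf v_{\mathcal S\cup\mathcal R}\|_{\mathcal A}$. ∎

## 4 Comparison with Existing Proofs

On the geometric side, the proof in [6] introduces an auxiliary semi-norm, proves an inclusion of tangent cones, determines a normal cone, and appeals to the statistical dimension [1]. Here these steps are replaced by (3) and (4), which carry out the same weak duality directly.

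The main difference is on the analytic side. With $\tau$ as above, the earlier arguments must show $r\,\psi(\tau)\le s/2$, where $\psi(\tau)=\mathbb E(|g|-\tau)_+^2$. We know of three estimates of $\psi$ that have been used for such width bounds.

(i) The proofs in [4, 6] integrate by parts and apply the Mills ratio bound to get $\psi(\tau)\le\sqrt{2/\pi}\,\tau^{-1}e^{-\tau^2/2}$. They then need a uniform bound on $(1-z)/\sqrt{\pi\log(1/z)}$ for $0<z<1$. A slip in the constant at this stage of [4] was later corrected in [8, 10].

(ii) The shortest accounts [7, 12] use $\psi(\tau)\le e^{-\tau^2/2}$, which gives $2s$ instead of $\frac32s$. No choice of $\tau$ repairs this. Already for the $L_1$ norm with $r\ge2s$,

$$\min_{\tau\ge0}\big\{s(1+\tau^2)+re^{-\tau^2/2}\big\}=2s\log(r/s)+(3-2\log2)s,$$

and $3-2\log2>\frac32$, so this falls short of (2) when $r/s$ is large.

(iii) The bound $\psi(\tau)\le\sqrt{2/(\pi e)}\,\tau^{-2}e^{-\tau^2/2}$ of [7, Section 9.2] and [3, Eq. (29)] is strong enough. It is obtained by shifting the variable in the truncated integral, maximizing one factor of the integrand, and evaluating the remaining integral. A further estimate, uniform in $r/s$, then yields (2).

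In our proof, $\psi$ never appears. One deterministic inequality replaces both the integration against the Gaussian density and the subsequent estimate of the remainder, and the expectation (5) is computed exactly. The gain is in simplicity and generality, not in the additive constant: for Gaussian vectors, (i) and (iii) can be pushed somewhat below $3/2$, for example to $7/5$ in [10].

## 5 Application to Sub-Gaussian Vectors

Since the proof uses neither the Gaussian density nor independence, it establishes a more general statement.

**Theorem 4** *Let $\boldsymbol\xi\in\mathbb R^p$ be a random vector with $\mathbb Ee^{\lambda\xi_i}\le e^{\lambda^2/2}$ for all $i$ and all $\lambda\in\mathbb R$. Then $\mathbb E\sup_{\mathbf v\in\mathcal C_{\mathcal A}(\boldsymbol\theta^*)}\langle\boldsymbol\xi,\mathbf v\rangle$ is at most the right side of (2).*

*Proof:* Expanding the hypothesis at $\lambda=0$ gives $\mathbb E\xi_i=0$ and $\mathbb E\xi_i^2\le1$. In particular $\mathbb E\|\boldsymbol\xi\|_2\le\sqrt p$, which settles the case of empty $\mathcal R$. Otherwise, (4) is deterministic and holds with $\boldsymbol\xi$ in place of $\mathbf g$. Since $\mathbb E\cosh\tau\xi_i\le e^{\tau^2/2}$, the computation (5) holds with its first equality replaced by "$\le$". ∎

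**Remark:** One example is $\boldsymbol\xi=\mathbf X^T\boldsymbol\varepsilon/\sqrt n$, where $\boldsymbol\varepsilon$ consists of independent uniform signs and $\mathbf X\in\mathbb R^{n\times p}$ is any fixed design whose columns have length at most $\sqrt n$. Indeed, $\mathbb Ee^{\lambda\xi_i}=\prod_j\cosh(\lambda X_{ji}/\sqrt n)\le e^{\lambda^2/2}$. Empirical widths of this form arise in the small-ball method [12]. For the $L_1$ norm, recovery guarantees with unspecified constants are known under weaker entrywise moment assumptions [9].

## 6 Conclusions

We have proved the single-subgradient width bound of Chen and Banerjee from a sign flip, a scalar inequality and the Cauchy–Schwarz inequality. The bound is the square root of an explicit second moment. It depends only on the moment generating functions of the individual entries, so it holds with the same constants for dependent sub-Gaussian entries.
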